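# A COUNTING PROOF OF THE VAPNIK-CHERVONENKIS BOUND FOR STRAIGHT LINE PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alonso, Montaña, Puente and Borges bounded the Vapnik-Chervonenkis dimension of the straight line programs of length $l$ over $n$ terminals, the sign function and $q$ fixed rational functions of arity at most $A$. Their proof uses a universal program, a translation into polynomial inequalities and a theorem that rests on real algebraic geometry. We prove their theorem in a few lines by counting the programs. The count gives the stronger bound $l(\log_2(q+1)+A\log_2(n+l))$, which does not involve the degrees of the functions. A separate elementary argument shows that their bound remains valid when the programs may contain arbitrary real constants.

*Keywords:* Genetic programming; straight line program; Vapnik-Chervonenkis dimension.

## 1. Introduction

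In Genetic Programming (GP) a hypothesis is learned by searching a space of computer programs. When the programs act as classifiers, the amount of data needed for reliable learning is governed by the Vapnik-Chervonenkis dimension (VCD) of that space [1, 2]. Alonso, Montaña, Puente and Borges [3] studied GP on straight line programs (slp's). Their main theorem [3, Theorem 5.2] concerns the collection $\mathcal G$ of sets accepted by slp's of length $l$ over $n$ terminals, the sign function and $q$ fixed rational functions of degree at most $D$ and arity at most $A$. It states that

$$VCD(\mathcal G)\in O\big(t\,l\,(\log_2 q+\log_2 D)+t\log_2 s\big), \tag{1}$$

where, up to constant factors,

$$t=lq+qA(l^2+nl),\qquad s=3^l. \tag{2}$$

The proof in [3] has three stages. The programs are first merged into a universal slp with $O(t)$ parameters. This slp is then converted into a boolean combination of polynomial inequalities, whose number and degrees are estimated. Finally a theorem of Goldberg and Jerrum [4] is applied, which depends in turn on Warren's bound for sign patterns of polynomials [5]. Later work used VCD bounds for slp's in model selection [6] and extended them to Pfaffian operators [7, 8].

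We show that all three stages can be omitted. There are at most $2^t$ programs in the family, so its VCD is at most $t$, and this already gives (1). The ingredients are not new. The bound on the VCD of a finite class by the logarithm of its size is classical [2], and Goldberg and Jerrum point out that polynomial bounds are automatic for discrete classes [4]. The number of slp's is computed in [3, Proposition 2.1], although it is not used there in the study of the VCD. Nomura, Hamano and Ono [9] count GP-trees, and treat their constants separately, to bound Rademacher complexity. Our contribution is the observation that counting alone proves and improves (1). We are not aware of an earlier proof of (1) along these lines.

Section 2 fixes the definitions. Section 3 contains the complete proof of the main theorem. Section 4, on which that proof does not depend, treats the larger family of programs with arbitrary real constants. Section 5 gives conclusions.

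## 2. The Data Structure *Straight Line Program*

We use the model of [3]. Throughout, $n,l,q,D,A$ are positive integers, and $t$ and $s$ are given by (2).

**Definition 2.1.** Let $F$ be a set of functions and $T$ a set of terminals. An *slp of length $l$ over $F$ and $T$* is a sequence $\Gamma$ of instructions

$$u_j:=f(\alpha_1,\dots,\alpha_a),\qquad j=1,\dots,l.$$

In the $j$-th instruction, $f$ is an element of $F$, $a$ is its arity, and each argument $\alpha_i$ belongs to $T\cup\{u_1,\dots,u_{j-1}\}$.

A terminal is an input variable or a fixed constant. A rational function of degree at most $D$ is given as a quotient of two real polynomials of degree at most $D$. The unary function $sign$ equals $1$ on $[0,\infty)$ and $0$ elsewhere.

**Definition 2.2.** The set *accepted* by $\Gamma$ consists of the inputs on which no denominator vanishes and $u_l$ takes the value $1$.

**Example 2.1.** Over $F=\{*,-,sign\}$ and $T=\{x_1,x_2\}$, the slp

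$$u_1:=x_1*x_1,\qquad u_2:=x_2-u_1,\qquad u_3:=sign(u_2)$$

accepts the region $x_2\ge x_1^2$.

**Remark 2.1.** The main theorem uses only the fact that a program accepts at most one set. It is therefore unaffected if division is protected, or if only programs with outputs in $\{0,1\}$ are regarded as classifiers.

## 3. Vapnik-Chervonenkis Dimension of Families of *slp*'s

**Definition 3.1.** A collection $\mathcal C$ of sets *shatters* a finite set $X$ if every subset of $X$ has the form $C\cap X$ with $C\in\mathcal C$. The supremum of the sizes of the shattered sets is $VCD(\mathcal C)$.

The following statement has the hypotheses of [3, Theorem 5.2] and a stronger conclusion.

**Theorem 3.1. (Main Theorem)** *Fix $T=\{t_1,\dots,t_n\}$ and $F=\{f_1,\dots,f_q,sign\}$, where the $f_i$ are rational functions of degree at most $D$ and arity at most $A$. Let $\mathcal G$ be the collection of subsets of $\mathbb R^n$ accepted by slp's of length $l$ over $F$ and $T$. Then*

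$$VCD(\mathcal G)\ \le\ l\big(\log_2(q+1)+A\log_2(n+l)\big)\ \le\ t. \tag{3}$$

*In particular, (1) holds.*

We need one lemma.

**Lemma 3.1.** *There are at most $\big((q+1)(n+l)^A\big)^l$ slp's of length $l$ over $F$ and $T$.*

**Proof.** In each of the $l$ instructions there are $q+1$ choices for the function. That function has at most $A$ arguments, and there are at most $n+l$ choices for each. □

**Proof. (of Main Theorem 3.1)** Shattering $m$ points requires $2^m$ different sets, and hence $2^m$ different programs. Thus

$$2^m\le\big((q+1)(n+l)^A\big)^l,$$

and taking logarithms gives the first inequality in (3). Since $\log_2(q+1)\le q$ and $\log_2(n+l)\le n+l$, the middle term of (3) is at most $lq+A(l^2+nl)\le t$. Finally, $t\le t\log_2 s$ gives (1). □

**Corollary 3.1.** *For $\mathcal G$ as in Theorem 3.1, $VCD(\mathcal G)\le 2qAl(l+n)$. For fixed $n,q,A$, we have $VCD(\mathcal G)\in O(l\log l)$, uniformly in $D$.*

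Both assertions are immediate from (3). They improve the cubic estimate $O(qAl^2(l+n)(\log_2q+\log_2D))$ of [3, Corollary 5.1], which is meaningful for $qD\ge2$.

**Remark 3.1.** Fixing $F$ and $T$ is not an added hypothesis. In [3] the universal slp is assembled from the given $f_1,\dots,f_q$ and $t_1,\dots,t_n$, and every member of the family arises from it by setting the parameters to $0$ or $1$ [3, Remark 5.1].

Indeed, (1) would be false for the union over all choices of $F$. Take $n=q=A=1$ and $l=2$, so that (1) reads $O(1+\log_2D)$. As $f$ ranges over the polynomials of degree at most $D$, the programs $sign(f(t_1))$ shatter any $D+1$ points, by interpolation.

The next example shows that the first inequality in (3) can be sharp up to a constant factor. It adapts Littlestone's lower bound for disjunctions [10].

**Example 3.1.** Let $l,A\ge2$ and $q=1$, and let $f_1$ be the sum of $A$ arguments. With $l-1$ instructions we can add any $r=(l-1)(A-1)+1$ variables. Choose an integer $b$ with $2^b\ge r$, and take $n=r2^b$ variables $x_{j,E}$, indexed by $1\le j\le r$ and $E\subseteq\{1,\dots,b\}$.

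For $1\le j\le r$ and $1\le\beta\le b$, let $a_{j,\beta}$ be the point with $x_{j,E}=-1$ whenever $\beta\notin E$, and with all other coordinates $0$. The program

$$sign(x_{1,E_1}+\dots+x_{r,E_r})$$

has length $l$, and it accepts $a_{j,\beta}$ exactly when $\beta\in E_j$. So these $rb$ points are shattered. Since $r\ge lA/4$ and $n+l\le 2n\le2^{3b}$, the middle term of (3) is at most $l(1+3Ab)\le16rb$.

## 4. Families of *slp*'s with Real Constants

The proof of the main theorem is complete. The method of [3], however, also applies when parameters range over $\mathbb R$, and the family is then infinite. In this section we recover that additional generality, again without a universal program or an appeal to real algebraic geometry.

Allow $k$ of the terminals to be parameters $w_1,\dots,w_k$. For $w\in\mathbb R^k$, write $C_{\Gamma,w}$ for the set accepted by $\Gamma$ at that value of the parameters.

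**Theorem 4.1.** *Let $\mathcal P$ be a set of $N\ge1$ slp's of length $l$ with $k\ge1$ parameters, whose functions are $sign$ and rational functions of degree at most $D$. Then*

$$VCD\big(\{C_{\Gamma,w}:\Gamma\in\mathcal P,\ w\in\mathbb R^k\}\big)\le2\log_2N+18\,k\,l\log_2(D+1). \tag{4}$$

Bounds of this type, and the reduction in the first lemma, are due to Goldberg and Jerrum [4]. Compare also [3, Lemma 5.2].

**Lemma 4.1.** *For each $\Gamma\in\mathcal P$ and each input $x$ there is a list of $4^l$ polynomials in $w$, of degree at most $2(D+1)^l$, such that whether $x\in C_{\Gamma,w}$ depends only on which of them are positive at $w$.*

**Proof.** Fix $\sigma\in\{0,1\}^l$, and replace each sign instruction $u_j:=sign(\alpha)$ by $u_j:=\sigma_j$. We write the terminals and $u_1,\dots,u_j$ as formal fractions of polynomials in $w$ with a common denominator $Q_j$, all degrees being at most $(D+1)^j$.

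Start with $Q_0=1$. A replaced instruction leaves the denominator unchanged. If $u_{j+1}:=\varphi(\alpha)/\psi(\alpha)$, where $\alpha$ is the tuple of arguments, clearing denominators gives polynomials $G=Q_j^D\varphi(\alpha)$ and $H=Q_j^D\psi(\alpha)$ of degree at most $D(D+1)^j$. Put $Q_{j+1}=Q_jH$, give $u_{j+1}$ the numerator $Q_jG$, and multiply the earlier numerators by $H$.

For each $\sigma$, put in the list:

- $H^2$, for each rational instruction;
- $-PQ_j$, for each sign instruction with argument $P/Q_j$;
- $(P-Q_l)^2$, where $P/Q_l$ represents $u_l$.

This gives $(l+1)2^l\le4^l$ polynomials, and we pad the list with zeros.

Now follow the true execution at $w$. Suppose that its first $j$ instructions are defined and that $\sigma$ agrees with the signs computed so far. Then $Q_j(w)\ne0$ and the fractions give the true values. The polynomial listed for the next instruction is positive exactly when that instruction is defined (in the rational case) or returns $0$ (in the sign case). At the end, the last polynomial is positive exactly when $u_l\ne1$. □

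The second lemma is Warren's bound [5], up to the constant. Our proof combines three known devices: general position [5, 11], a quadratic penalty [12], and a perturbation by high even powers that allows critical points to be counted by linear algebra [11].

**Lemma 4.2.** *Let $p_1,\dots,p_M$ be real polynomials of degree at most $d$ in $k$ variables, with $M\ge k\ge1$ and $d\ge1$. The number of sets $S=\{i:p_i(w)>0\}$, as $w$ ranges over $\mathbb R^k$, is at most $(2eM/k)^k(2d+1)^k$.*

**Proof.** For each such $S$ choose a point $z_S$ that realizes it. Let $K$ be the countable field generated by the coefficients of the $p_i$. Choose positive reals $\lambda_1,\dots,\lambda_M$, algebraically independent over $K$, so large that $\lambda_ip_i(z_S)\ge2$ whenever $i\in S$. Consider the $2M$ polynomials

$$2-\lambda_ip_i,\qquad\lambda_ip_i-1\qquad(1\le i\le M). \tag{5}$$

No $k+1$ of them have a common zero $w$. Otherwise $k+1$ different $\lambda_i$ would lie in $K(w_1,\dots,w_k)$, whose transcendence degree over $K$ is at most $k$.

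Given $S$, put $g_i=2-\lambda_ip_i$ for $i\in S$ and $g_i=\lambda_ip_i-1$ for $i\notin S$, so that $g_i(z_S)\le0$ for all $i$. Let $R(w)=\sum_jw_j^{2d+2}$. For $\varepsilon>0$ the function

$$\Psi=\sum_i\max(g_i,0)^2+\varepsilon R$$

is continuously differentiable and tends to infinity with $|w|$. Let $v$ be a point where it attains its minimum. Since $\Psi(v)\le\Psi(z_S)=\varepsilon R(z_S)$, the point $v$ stays bounded and $\max(g_i(v),0)\to0$ as $\varepsilon\to0$. Hence the following hold for all sufficiently small $\varepsilon$.

(i) Every $g_i(v)$ is less than $1/2$. Thus $v$ determines $S$, namely $S=\{i:\lambda_ip_i(v)>3/2\}$.

(ii) The set $I=\{i:g_i(v)>0\}$ has at most $k$ elements. Otherwise the same $k+1$ indices would lie in $I$ along a sequence $\varepsilon\to0$, and a limit point of the corresponding $v$ would be a common zero of $k+1$ of the polynomials (5).

Fix one $\varepsilon$ that works for every $S$. By (i) it suffices to count the points $v$. Since $\nabla\Psi(v)=0$, the point $v$ solves the system

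$$(d+1)\,\varepsilon\,w_j^{2d+1}=-\sum_{i\in I}g_i\frac{\partial g_i}{\partial w_j},\qquad j=1,\dots,k. \tag{6}$$

By (ii), this system is determined by a choice of at most $k$ of the polynomials (5). So at most $\sum_{j\le k}\binom{2M}{j}\le(2eM/k)^k$ systems occur.

The right sides of (6) have degree less than $2d+1$. By repeated substitution, every polynomial therefore agrees on the solutions of (6) with one of degree at most $2d$ in each variable. These form a space of dimension $(2d+1)^k$. Since polynomials take arbitrary prescribed values on any finite set, each system has at most $(2d+1)^k$ solutions. □

**Proof. (of Theorem 4.1)** Suppose that $m$ points are shattered. We may assume $m\ge k$, since otherwise $m$ is already below the bound in (4). For each $\Gamma$, apply Lemma 4.2 to the $M=4^lm$ polynomials that Lemma 4.1 provides for these points. Here $d=2(D+1)^l$, so $2e(2d+1)\le32(D+1)^l$. Summing over $\Gamma$ gives

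$$2^m\le N\big(32\cdot4^l(D+1)^l\,m/k\big)^k.$$

Take logarithms and use $\log_2(m/k)\le1+m/(2k)$. This yields

$$m/2\le\log_2N+k\big(6+2l+l\log_2(D+1)\big)\le\log_2N+9kl\log_2(D+1).\qquad\square$$

**Corollary 4.1.** *The bound (1) also holds for the sets accepted by:*

*(i) the slp's of Theorem 3.1, when any argument of any instruction may instead be an arbitrary real constant;*

*(ii) a single slp of length $3l$, built from $sign$ and rational functions of degree $O(qD)$, whose $O(t)$ parameters range over $\mathbb R$.*

**Proof.** For (i), reserve one parameter for each argument position, so that $k=lA\le t$. Each argument still has at most $n+l$ choices: a terminal, an earlier $u_j$, or its own parameter. The count of Section 3 gives $\log_2N\le t$. For (ii), take $N=1$. In both cases (4) is $O(tl(1+\log_2q+\log_2D))$, which gives (1) because $l\le\log_2s$. □

Part (ii) covers the universal slp of [3] with its parameters released from $\{0,1\}$ to $\mathbb R$.

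## 5. Conclusions and Future Research

The main theorem of [3] follows from a count of the programs. For fixed sets of functions and terminals, the count lowers the dependence on the length from $O(l^3)$ to $O(l\log l)$. It never uses rationality, so (3) holds equally for fixed function sets containing $\sin$, $\exp$ or protected division, such as those in the experiments of [3]. Degrees enter our bounds only when constants are allowed to vary continuously.

Two questions remain for further work. One is to determine the exact order of the VCD for particular function sets when the number of terminals is fixed. The other is to test whether the explicit bounds (3) and (4) are useful as penalties in the model selection methods of [6, 7, 8].

## References

1. V. Vapnik and A. Chervonenkis, On the uniform convergence of relative frequencies of events to their probabilities, *Theory of Probability and its Applications* **16** (1971) 264–280.
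2. A. Blumer, A. Ehrenfeucht, D. Haussler and M. K. Warmuth, Learnability and the Vapnik-Chervonenkis dimension, *Journal of the ACM* **36** (1989) 929–965.
3. C. L. Alonso, J. L. Montaña, J. Puente and C. E. Borges, A new linear genetic programming approach based on straight line programs: some theoretical and experimental aspects, *International Journal on Artificial Intelligence Tools* **18** (2009) 757–781.
4. P. W. Goldberg and M. R. Jerrum, Bounding the Vapnik-Chervonenkis dimension of concept classes parameterized by real numbers, *Machine Learning* **18** (1995) 131–148.
5. H. E. Warren, Lower bounds for approximation by nonlinear manifolds, *Transactions of the American Mathematical Society* **133** (1968) 167–178.
6. J. L. Montaña, C. L. Alonso, C. E. Borges and J. L. Crespo, Adaptation, performance and Vapnik-Chervonenkis dimension of straight line programs, in *Proc. EuroGP 2009*, LNCS 5481 (Springer, 2009), pp. 315–326.
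7. C. L. Alonso, J. L. Montaña and C. E. Borges, Model complexity control in straight line program genetic programming, in *Proc. IJCCI 2013* (SciTePress, 2013), pp. 25–36.
8. J. L. Montaña, C. L. Alonso, C. E. Borges and C. Tîrnăucă, Model-driven regularization approach to straight line program genetic programming, *Expert Systems with Applications* **57** (2016) 76–90.
9. M. Nomura, R. Hamano and I. Ono, On the generalization bounds of symbolic regression with genetic programming, arXiv:2604.17402 (2026).
10. N. Littlestone, Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm, *Machine Learning* **2** (1988) 285–318.
11. S. Basu, R. Pollack and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd edn. (Springer, 2006).
12. R. Courant, Variational methods for the solution of problems of equilibrium and vibrations, *Bulletin of the American Mathematical Society* **49** (1943) 1–23.
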